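\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Gammabot}{\Gamma_{\!\bot}}
\newcommand{\Dall}{\Delta_{\mathrm{all}}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\fam}{\mathcal{A}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\Upi}{U_{\mathrm{pi}}}
\newcommand{\Ipi}{I_{\mathrm{pi}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Playing Pushdown Games with\\ Arbitrary Winning Conditions in a Hurry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A referee watches a play of a pushdown game for a fixed number of rounds and
then names a winner. He knows the states, the stack alphabet and the winning
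condition, but not the transitions. Whoever wins the infinite game must also win
the finite one. Fridman and Zimmermann gave such a referee for parity conditions,
with doubly exponential duration. We determine the worst-case duration without
any regularity assumption on the winning condition. It is doubly exponential for
prefix-independent conditions and fourfold exponential for arbitrary ones. If the
referee is told who owns each state, it drops to singly and doubly exponential,
respectively. All four bounds are tight up to a polynomial in the topmost
exponent. They concern the length of plays: the verdicts can be computed only if
the games can be solved. More generally, an effective storage type admits a
computable duration for all winning conditions, with owners unknown, if and only
if its reachability games are decidable. Finally, a referee who sees neither the
owners nor the stack symbols has no computable duration, already for mean-payoff
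conditions.
\end{abstract}

\section{Introduction}

Two-player games of infinite duration are the standard model of a system that
interacts with its environment forever. McNaughton~\cite{McN00} asked whether
such a game can nevertheless be finished. A referee should interrupt the play and
name a winner, in such a way that the resulting finite game is won by the same
player as the infinite one.

Several rules of this kind are known for finite graphs. Mean-payoff and parity
games can be stopped when the first cycle closes~\cite{EM79,AR14}. For Muller
games, McNaughton counted how often each set of vertices has been traversed, and
Fearnley and Zimmermann~\cite{FeZ10} showed that three traversals suffice.
Fridman and Zimmermann~\cite{FrZ12} took the step to infinite graphs. Their
stair-scores are computed from the colors and stack heights of a play, and they
stop a pushdown parity game after doubly exponentially many rounds. Hague, Meyer,
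Muskalla and Zimmermann~\cite{HMMZ18} carried these counters over to collapsible
pushdown systems and obtained a polynomial reduction from parity to safety games
at every fixed order.

All these rules rest on the existence of winning strategies of a simple form. On
pushdown graphs, this ties the method to conditions that are close to parity.
Many other conditions have been studied on these graphs, among them finitary and
boundedness conditions~\cite{CF13}, conditions of arbitrarily high finite Borel
rank~\cite{Ser06}, and mean-payoff conditions, for which the games are
undecidable~\cite{CV12}. Fridman and Zimmermann start from the questions which
infinite graphs and which winning conditions lend themselves to finite-duration
play, and they close by asking for more general graphs. In this work, we show
that every winning condition does, and that the graphs matter exactly through
their reachability games.

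We must first say what the referee knows, since a referee who knows the whole
game could name its winner at once. Our referee knows the states, the stack
alphabet and the winning condition, and he sees the play. He is not told which
transitions exist. We call him \emph{informed} if he is told who owns each state,
and \emph{uninformed} otherwise. The first-cycle rule, McNaughton's rule and the
stair-score rule are uninformed. Compactness shows that some finite duration
always suffices, but it gives no bound. Our main theorem determines the optimal
duration for at most $s$ states and $s$ stack symbols, in the worst case over all
winning conditions of the given kind. Here, $\exp_k$ is the $k$-fold exponential.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & prefix-independent conditions & arbitrary conditions\\ \hline
uninformed referee & $\exp_2(\Theta(s))$ & $\exp_4(s^{\Theta(1)})$\\
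informed referee & $\exp_1(s^{\Theta(1)})$ & $\exp_2(s^{\Theta(1)})$
\end{tabular}
\end{center}
Thus, the doubly exponential bound known for parity conditions holds for every
prefix-independent condition, including mean-payoff. The lower bounds in the
first column hold already for B\"uchi conditions. So no uninformed rule for parity
games saves an exponential over stair-scores, whereas an informed rule does.

These are bounds on the length of plays, and they do not yield faster algorithms.
Our referees are built from the list of winners of all games of the given size.
They can be computed for parity conditions, but not for mean-payoff conditions.

Two further theorems show how far the result extends. First, we replace the stack
by an arbitrary effective storage type. Uninformed referees of computable
duration then exist for all winning conditions if and only if reachability games
are decidable. This covers higher-order and collapsible stacks of every order.
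Second, the referee has to see the stack symbols. For mean-payoff conditions, the
duration of uninformed referees who see only states and stack heights has no
computable bound. This applies to every rule that uses only the information from
which stair-scores are computed.

Our proofs compare different games with each other. If Player~$0$ wins one arena
and Player~$1$ wins another, then their winning strategies have no infinite play
in common. This is the only property of the winning condition that we use for the
general bounds. We then look for other strategies, not necessarily winning ones,
that part ways as early as possible. This is a reachability game whose states
record which arenas are still compatible with the play. The construction is
related to Reif's knowledge sets~\cite{Rei84}, to alternating trace
containment~\cite{AHKV98}, and to the separation approach to parity
games~\cite{BC18}.

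Section~\ref{sec_defs} fixes the notation, and Section~\ref{sec_referees}
introduces referees. Section~\ref{sec_saturation} recalls two standard bounds for
pushdown systems. Section~\ref{sec_main} contains the upper bounds and the
theorem on storage types. Section~\ref{sec_lower} contains the matching lower
bounds and the result on mean-payoff conditions.

\section{Preliminaries}
\label{sec_defs}

We write $[n]=\{0,\ldots,n-1\}$, $\exp_0(n)=n$ and
$\exp_{k+1}(n)=2^{\exp_k(n)}$.

\subsection{Games over a Storage Type}

A \emph{storage type} consists of a set $C$ of contents, an initial content, a
map $\obs\colon C\to O$ into a finite set of observations, and for every $o\in O$
a finite set $F_o$ of operations $\obs^{-1}(o)\to C$ that includes the identity.
It is \emph{effective} if one can compute the observation that a given sequence
of operations produces from the initial content.

A \emph{signature} is a storage type together with a finite set $Q$ of states and
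an initial state $\qin$. A \emph{configuration} is a pair $(q,c)\in Q\times C$,
and its \emph{head} is $(q,\obs(c))$. A \emph{transition} is a tuple $(q,o,q',f)$
with $f\in F_o$. It leads from every configuration $(q,c)$ with head $(q,o)$ to
$(q',f(c))$. Let $\Dall$ be the finite set of all transitions. We identify paths
with their sequences of transitions. A \emph{history} is a finite path from the
initial configuration.

An \emph{arena} $G$ consists of a partition $(Q_0,Q_1)$ of $Q$ and a set
$\Delta\subseteq\Dall$ with at least one transition for every head. A \emph{play}
is an infinite path from the initial configuration that uses only $\Delta$. A
\emph{strategy} for Player~$i$ selects an applicable transition of $\Delta$ after
every history that ends in a state of $Q_i$. A \emph{sink} is a state whose
transitions change nothing. When describing an arena, we omit the transitions for
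heads that play no role.

A \emph{winning condition} is any set $W\subseteq\Dall^\omega$. Plays in $W$ are
won by Player~$0$, and all other plays by Player~$1$. A player \emph{wins} the
game $(G,W)$ if she has a strategy such that she wins all plays consistent with
it. Winning from another configuration is defined in the same way. The condition
$W$ is \emph{prefix-independent} if $\delta\rho\in W\Leftrightarrow\rho\in W$ for
all $\delta\in\Dall$ and $\rho\in\Dall^\omega$. Examples are B\"uchi, parity and
Muller conditions, unboundedness of a stack, and \emph{mean-payoff} conditions.
In the latter, states carry integer weights, and Player~$0$ wins if the limit
inferior of the average weight is non-negative. In a \emph{reachability game},
Player~$0$ has to force a visit to a sink $\st{goal}$.

\subsection{Pushdown Arenas}

Let $\Gamma$ be a finite alphabet and $\Gammabot=\Gamma\cup\{\bot\}$. The
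pushdown storage type has the contents $\Gamma^*\bot$ and the initial content
$\bot$. The observation is the top symbol, which is written leftmost. An
operation replaces it by a word $\alpha$ of length at most two, without adding or
removing $\bot$. We write transitions as $(q,A,q',\alpha)$. The \emph{height} of a
stack is its length, including $\bot$. The \emph{size} of a pushdown signature is
$\max\{|Q|,|\Gammabot|\}$. Over a signature of size $s$, there are $O(s^5)$
transitions and hence $2^{O(s^5)}$ arenas.

\section{Finite-Time Games and Referees}
\label{sec_referees}

In this section, we define referees and reduce their existence to a question
about strategies. The three lemmas hold for every storage type.

\begin{definition}[Referees]
A referee of duration $T$ is a map $R$ from the histories of length $T$ to
$\{0,1\}$. In the game $(G,R)$, a play is won by Player~$R(w)$, where $w$ is its
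prefix of length $T$. The referee is sound for $(G,W)$ if a player who wins
$(G,W)$ also wins $(G,R)$.

An uninformed referee for $W$ is a referee that is sound for all arenas over the
signature. An informed referee for $W$ and a partition of $Q$ is a referee that
is sound for all arenas with this partition.
\end{definition}

If $W$ is Borel, then $(G,W)$ has a winner~\cite{Mar75}, and soundness says that
both games have the same winner. A referee can always postpone his verdict, so
the definition covers rules that stop some plays early. For instance, the
stair-score rule of~\cite{FrZ12} with a sufficiently large threshold $k$ is an
uninformed referee of duration $2^{k^n}$ for a parity condition with $n$ colors.

Let $U(s)$ be the least $T$ such that every winning condition over a pushdown
signature of size at most $s$ has an uninformed referee of duration $T$. Define
$I(s)$ in the same way for informed referees, ranging over all partitions. The
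functions $\Upi$ and $\Ipi$ are obtained by admitting only prefix-independent
conditions.

\begin{definition}[Profiles]
A labeled family is a set $\fam$ of arenas over one signature, each labeled by a
player. A profile assigns to every $G\in\fam$ a strategy $\sigma_G$ in $G$ for the
player who labels it. The arena $G$ survives a history if this history uses only
transitions of $G$ and is consistent with $\sigma_G$. A subset of $\fam$ is mixed
if both labels occur in it. A history is contested if its set of survivors is
mixed. A profile is separating if it has finitely many contested histories.
\end{definition}

The contested histories form a finitely branching tree, and $\fam$ is finite. By
K\"onig's lemma, a profile is therefore separating if and only if no two arenas
with different labels survive all prefixes of one infinite path.

\begin{lemma}
\label{lem_profile}
Let $\fam$ be a labeled family. There is a referee $R$ of duration $T$ such that
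$(G,R)$ is won by the label of $G$ for all $G\in\fam$ if and only if some profile
has no contested history of length $T$.
\end{lemma}

\begin{proof}
Given $R$, let $\sigma_G$ be winning in $(G,R)$. Then all survivors of a history
$w$ of length $T$ have the label $R(w)$. Conversely, given the profile, let $R(w)$
be the common label of the survivors of $w$, or $0$ if there are none. Then
$\sigma_G$ is winning in $(G,R)$.
\end{proof}

\begin{lemma}
\label{lem_compact}
A labeled family has a separating profile if and only if there is a winning
condition $W$ such that $(G,W)$ is won by the label of $G$ for all its arenas $G$.
\end{lemma}

\begin{proof}
Given $W$, take a profile of winning strategies. An infinite path survived by
arenas with both labels would lie both inside and outside of $W$. Conversely, a
separating profile yields a referee by Lemma~\ref{lem_profile}, and a referee
defines a winning condition.
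\end{proof}

An uninformed referee cannot be faster than a reachability game, because he cannot
tell whether the opponent could have resisted.

\begin{lemma}
\label{lem_reach}
Let $G$ be an arena with distinct non-initial sinks $\st{goal}$ and $\st{dead}$
in which Player~$0$ can force a visit to $\st{goal}$. If the B\"uchi condition
``$\st{goal}$ occurs infinitely often'' has an uninformed referee of duration $T$,
then she can force the visit within $T$ moves.
\end{lemma}

\begin{proof}
Obtain $H$ from $G$ by giving all states to Player~$0$ and redirecting all
transitions that enter $\st{goal}$ to $\st{dead}$. Player~$1$ wins the B\"uchi game
on $H$. As he has no choices, the referee $R$ awards him every history of $H$ of
length $T$. This includes all such histories of $G$ that avoid $\st{goal}$. So a
winning strategy of Player~$0$ in $(G,R)$ reaches $\st{goal}$ within $T$ moves.
\end{proof}

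\section{Saturation}
\label{sec_saturation}

We need two consequences of the saturation method~\cite{BEM97} and of
Walukiewicz's predictions~\cite{Wal96}. The doubly exponential length of pushdown
reachability games was studied by Carayol and Hague~\cite{CH18}. We include the
proofs, since we also have to control the stack height.

An \emph{alternating pushdown system} has a finite state set $P$, a stack
alphabet $\Lambda$, and rules $(p,A)\to Z$, where
$Z\subseteq P\times\Lambda^{\le2}$ may be empty. A \emph{run} is a finite tree of
configurations. Every node $(p,A\gamma)$ applies a rule $(p,A)\to Z$ and has one
child $(p',\alpha\gamma)$ for each $(p',\alpha)\in Z$. Nodes with an empty stack
are leaves and are called \emph{exits}.

\begin{lemma}
\label{lem_run}
Let $N=|P|\cdot|\Lambda|\cdot2^{|P|}$. If there is a run without exits from a
configuration of height $h$, then there is one with at most $h\cdot2^N$ nodes on
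every branch and with all heights at most $h+N$.
\end{lemma}

\begin{proof}
We define sets $J_k$ of triples $(p,A,X)$ with $X\subseteq P$. Let
$J_0=\emptyset$. Put $(p,A,X)$ into $J_{k+1}$ if there is a rule $(p,A)\to Z$ such
that every $(p',\alpha)\in Z$ satisfies one of the following:
\begin{itemize}
\item $\alpha=\epsilon$ and $p'\in X$,
\item $\alpha=B$ and $(p',B,X)\in J_k$,
\item $\alpha=BC$, and there is an $X'$ with $(p',B,X')\in J_k$ and
$(r,C,X)\in J_k$ for all $r\in X'$.
\end{itemize}
These sets increase, so $J_N=J_{N+1}$. By induction on $k$, every
$(p,A,X)\in J_k$ has a run from $(p,A)$ with all exit states in $X$, with at most
$2^k-1$ rule applications on every branch, and with heights at most $k$.

Conversely, if some run from $(p,A)$ has all its exit states in $X$, then
$(p,A,X)\in J_N$. This follows by induction on the size of the run. For a child
$(p',BC)$ of the root, cut its subtree at the first nodes of height one. These
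have the form $(r,C)$, and we let $X'$ consist of their states. The induction
hypothesis applies to the part above the cut, with $C$ erased, and to the
subtrees below it. The other two cases are immediate.

Finally, let the given stack be $A_1\cdots A_h$. Let $X_j$ be the set of states
$p$ such that $(p,A_{j+1}\cdots A_h)$ has a run without exits, so
$X_h=\emptyset$. Cutting such runs as before shows $(p,A_j,X_j)\in J_N$ for all
$p\in X_{j-1}$. Attaching the small runs for these triples to each other gives
the desired run.
\end{proof}

\begin{lemma}
\label{lem_path}
Over a pushdown signature of size $s$, let $u$ be a path between two
configurations of height at most $L$. Then there is a path between them that has
length at most $L\cdot2^{O(s^4)}$ and uses only transitions occurring in $u$.
\end{lemma}

\begin{proof}
Allow only the transitions of $u$. Call $(q,A,p,\beta)$ with $|\beta|\le1$ a
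\emph{summary} if there is a path from $(q,A)$ to $(p,\beta)$. There are at most
$K=s^3(s+1)$ summaries. A witnessing path of length at least two either passes
through height one, and then splits into two such paths, or is a push followed by
one such path on top of the lower symbol. Hence, all summaries arise from those
with paths of length at most one in $K$ rounds of combination. Each round at most
doubles the length, so every summary has a path of length at most $2^K$.

Let $m$ be the least height on $u$. Cut $u$ at its first visit to each height from
the initial one down to $m$, and at its last visit to each height from $m$ up to
the final one. This gives at most $2L$ pieces. Each of them witnesses a summary,
possibly after one push, and can be replaced by a path of length at most $2^K+1$.
\end{proof}

\section{Main Theorem}
\label{sec_main}

We now determine the four durations. This section contains the upper bounds, and
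the lower bounds follow in Section~\ref{sec_lower}.

\begin{theorem}
\label{thm_main}
For pushdown signatures,
\begin{align*}
\Upi(s)&=\exp_2(\Theta(s)), & U(s)&=\exp_4(s^{\Theta(1)}),\\
\Ipi(s)&=\exp_1(s^{\Theta(1)}), & I(s)&=\exp_2(s^{\Theta(1)}).
\end{align*}
The lower bounds on $\Upi$ and $\Ipi$ hold already for B\"uchi conditions. The upper
bound on $\Upi$ is attained by referees for which the winner has a single strategy
that wins both the finite and the infinite game.
\end{theorem}

Fix a pushdown signature of size $s$ and a winning condition $W$. Let $\fam$
consist of the arenas $G$ for which $(G,W)$ has a winner, labeled by this winner.
In the informed case, we keep only the arenas with the given partition. Let
$M=|\fam|\le2^{O(s^5)}$. We assume that $\fam$ is mixed, as otherwise a constant
referee is sound. By Lemma~\ref{lem_profile}, we have to find a profile whose
contested histories are short.

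An \emph{offer} of $G\in\fam$ at a head is a set of transitions of $G$ with this
head. If the state belongs to the player labeling $G$, then the offers are the
singletons. Otherwise, the only offer is the set of all these transitions.
Choosing $\sigma_G$ amounts to choosing an offer after every history, and $G$
survives as long as every move lies in its current offer.

The \emph{elimination system} is the following alternating pushdown system over
$\Gammabot$. Its states are the pairs $(q,S)$ with $q\in Q$ and
$S\subseteq\fam$ mixed. For every choice $(D_G)_{G\in S}$ of offers at a head
$(q,A)$, let $S_\delta=\{G\in S\mid\delta\in D_G\}$ and include the rule
\[
((q,S),A)\to\{((q',S_\delta),\alpha)\mid
\delta=(q,A,q',\alpha)\in\Dall\text{ and }S_\delta\text{ is mixed}\}.
\]
Its runs from $((\qin,\fam),\bot)$ have no exits. They are exactly the trees of
contested histories of separating profiles, where each history is annotated with
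its survivors. By Lemma~\ref{lem_compact}, such a run exists.

This system has doubly exponentially many states. For prefix-independent
conditions, we avoid it by dealing with two arenas at a time. Let $\Win(G)$ be
the set of configurations from which the player labeling $G$ wins. An offer of
$G$ is \emph{safe} at a configuration if all its transitions lead into $\Win(G)$.
A strategy is safe if it makes only safe offers on the paths consistent with it.
If $W$ is prefix-independent, then winning strategies are safe. In particular,
there is a safe offer at every configuration in $\Win(G)$.

\begin{lemma}
\label{lem_duel}
Let $W$ be prefix-independent and $N=s^2\cdot8^s$. Let $G,H\in\fam$ have different
labels, and let $v\in\Win(G)\cap\Win(H)$ have height $h$. Then there are safe
strategies from $v$ for $G$ and for $H$ such that every path from $v$ survived by
both has length less than $h\cdot2^N$ and heights at most $h+N$.
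\end{lemma}

\begin{proof}
Let $X_G(\gamma)=\{q\mid(q,\gamma)\in\Win(G)\}$. Following Serre~\cite{Ser03}, we
observe that $X_G(A\gamma)$ depends only on $A$ and $X_G(\gamma)$. Indeed, let
$X_G(\gamma)=X_G(\gamma')$, and copy a winning strategy from $(q,A\gamma)$ to
$(q,A\gamma')$. If the stack never shrinks to $\gamma'$, then the two plays have the
same transitions and hence the same winner. If it does so in state $p$, then
$p\in X_G(\gamma)=X_G(\gamma')$, and the player switches to a winning strategy
from $(p,\gamma')$.

Annotate every stack symbol with the pair $(X_G(\gamma),X_H(\gamma))$, where
$\gamma$ is the stack below it, and annotate $\bot$ with $(\emptyset,\emptyset)$.
By the observation, the state and the annotated top symbol determine which offers
of $G$ and $H$ are safe. They also determine the annotations written by each
transition. Consider the alternating pushdown system with state set $Q$ over the
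at most $s\cdot4^s$ annotated symbols that has one rule for every pair
$(D_G,D_H)$ of safe offers. This rule branches over the transitions in
$D_G\cap D_H$.

Winning strategies from $v$ in $G$ and in $H$ are safe and share no infinite path.
By K\"onig's lemma, their common paths form a run from $v$. Lemma~\ref{lem_run}
yields a run with the required bounds. It prescribes safe offers on all common
paths, and we use arbitrary safe offers elsewhere.
\end{proof}

\begin{lemma}
\label{lem_tournament}
Let $W$ be prefix-independent, $N=s^2\cdot8^s$ and $L=1+M(N+1)$. There is a
profile of safe strategies whose contested histories have length less than
$M\cdot L\cdot2^N$ and heights at most $L$.
\end{lemma}

\begin{proof}
We divide each history into \emph{duels}, the first of which starts at the empty
history. Let a duel start at a contested history ending in $v$. All offers made
so far were safe, so $v$ lies in $\Win(G)$ for every survivor $G$. Select two
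survivors with different labels and let them use the strategies of
Lemma~\ref{lem_duel}. All other survivors make arbitrary safe offers. The duel
ends with the first move that eliminates one of the two selected arenas. If the
history is still contested, then the next duel starts. Otherwise, all survivors
continue with arbitrary safe offers. This defines a profile by induction on the
length of histories.

Every completed duel eliminates an arena, so a contested history meets fewer than
$M$ duels. During a duel, the height exceeds its starting value by at most $N+1$.
Hence, all heights are at most $L$, and each duel lasts at most $L\cdot2^N$ moves.
\end{proof}

If the partition is known, then long stretches of a play carry no information.
The next lemma replaces them by short ones. The resulting strategies need not be
safe.

\begin{lemma}
\label{lem_compress}
Let all arenas in $\fam$ have the same partition. Assume that there is a
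separating profile whose contested histories have heights at most $L$. Then there
is a profile whose contested histories have length at most
$M\cdot L\cdot2^{O(s^4)}$.
\end{lemma}

\begin{proof}
Let $w$ be contested in the given profile, and let Player~$i$ own its last state.
Some survivor has the label $i$, and every such survivor offers a single
transition. So at most one move after $w$ preserves all survivors. As the profile
is separating, there is a unique longest path $u$ such that all survivors of $w$
survive $wu$.

We build the new profile in stages. A stage starts with a contested history $w$
of the old profile and a history $w'$ that has the same last configuration and,
in the new profile, the same survivors. Initially, both are empty. Take $u$ as
above, and let $u'$ be the short path with the same endpoints from
Lemma~\ref{lem_path}. After $w'$, each survivor follows $u'$ whenever its player
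is to move. After $w'u'$, it makes the offer that it made after $wu$.

The transitions of $u'$ occur in $u$ and thus belong to all survivors. Hence, the
definition is legal and they all survive $w'u'$. A move of Player~$i$ that leaves
$u'$ early eliminates all survivors with the label $i$, so the resulting history
is not contested. For every move $\delta$, the histories $w'u'\delta$ and
$wu\delta$ have the same survivors, and there are fewer of them than for $w$. If
these histories are contested, then they start a new stage. So a contested
history meets fewer than $M$ stages, each of length at most $L\cdot2^{O(s^4)}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm_main}]
For $\Upi$, apply Lemma~\ref{lem_profile} to the profile of
Lemma~\ref{lem_tournament}, and note that $M\cdot L\cdot2^N\le\exp_2(O(s))$. The
strategies are safe. So the winner can switch to a winning strategy after the
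verdict, and thereby wins both games.

For $\Ipi$, the same profile has heights at most $2^{O(s^5)}$. Thus,
Lemma~\ref{lem_compress} yields the duration $2^{O(s^5)}$.

For $U$, the elimination system has at most $s\cdot2^M\le\exp_2(O(s^5))$ states.
By Lemma~\ref{lem_run}, it has a run of depth at most $\exp_4(O(s^5))$.

For $I$, take any separating profile. Two arenas with the same partition and
different labels survive together only along a single path, since one of them
dictates each move. Along this path, the set of survivors takes at most $M$
values. So at most $M^3$ sets occur on contested histories. Restrict the
elimination system to the states with these sets, and to the rules that mention
only such states. It still has a run, but only $2^{O(s^5)}$ states. By
Lemma~\ref{lem_run}, it has a run with heights at most $\exp_2(O(s^5))$. Now
Lemma~\ref{lem_compress} yields the duration $\exp_2(O(s^5))$.
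\end{proof}

\begin{remark}
If the winners of all games over a signature can be computed, then a referee of
the stated duration can be found by exhaustive search. This applies to parity
conditions~\cite{Wal96}. Conversely, a referee reveals the winner of every game
for which it is sound, by backward induction. So referees for mean-payoff
conditions cannot be computed from the signature and the weights~\cite{CV12}.
\end{remark}

Offers and elimination make sense for every storage type. This leads to the
following characterization.

\begin{theorem}
\label{thm_storage}
For an effective storage type, the following are equivalent.
\begin{enumerate}[(i)]
\item Reachability games are decidable.
\item There is a computable function $f$ such that every winning condition over a
signature with $s$ states has an uninformed referee of duration $f(s)$.
\item There is such a function for B\"uchi conditions.
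\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Up to renaming states, there are finitely many mixed labeled families
with $s$ states. For each of them, consider the following reachability game over
the same storage type, which starts in $(\qin,\fam)$. In state $(q,S)$, Player~$0$
selects offers for the arenas in $S$ and records them in the state. Then
Player~$1$ executes any transition $\delta\in\Dall$ with the current head, say
with target $q'$. The game continues in $(q',S_\delta)$ if $S_\delta$ is mixed, and
in $\st{goal}$ otherwise. Player~$0$ can force $\st{goal}$ within $2T$ moves if and
only if some profile has no contested history of length $T$.

Decide whether she wins this game. If she does, then such a $T$ exists by
K\"onig's lemma, and we find it by unfolding the game to increasing depths. Let
$f(s)$ be the largest value found, or $0$ if there is none. By
Lemma~\ref{lem_compact}, Player~$0$ wins for every mixed family that is labeled by
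the winners under some condition. So (ii) follows from Lemma~\ref{lem_profile}.

Clearly, (ii) implies (iii). Assume (iii), and take a reachability game with $s$
states and $\qin\neq\st{goal}$. Add a sink $\st{dead}$. By Lemma~\ref{lem_reach},
Player~$0$ wins if and only if she can force $\st{goal}$ within $f(s+1)$ moves.
This can be decided by unfolding the game.
\end{proof}

Reachability games are decidable for higher-order and collapsible
stacks~\cite{HMOS08}. Here, the observation consists of the top symbol and the set
of applicable operations. Observing this set does not affect decidability, since
one player can announce it and the other can have any of its items tested. Thus,
at every order and for every stack alphabet, games on these graphs can be stopped
after a computable number of rounds that does not depend on the winning condition.

\section{Lower Bounds}
\label{sec_lower}

In this section, we complete the proof of Theorem~\ref{thm_main}. Afterwards, we
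show that the stack symbols cannot be hidden from the referee.

\subsection{B\"uchi Conditions}

We use a description of the well-known Zimin words. For $x\in[t]$, let $Z_x$ be
the set of words over $[t]$ with the following property: if the word is split at
all letters greater than $x$, then every piece contains $x$. In particular, no
piece may be empty. Each $Z_x$ is recognized by a deterministic automaton with
three states. A word lies in $\bigcap_{x\in[t]}Z_x$ if and only if it contains the
letter $t-1$ and all pieces obtained by splitting at this letter lie in the
corresponding intersection for $t-1$. By induction, the intersection is non-empty
and its shortest word has length $2^t-1$.

The following \emph{counting loop} turns long words into exponentially longer
plays. It is played by Builder and Challenger. Its stack symbols are pairs of a
letter and a flag from $\{0,1\}$. The \emph{stack word} is the sequence of letters
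above $\bot$, read from the top.
\begin{itemize}
\item In the initial state $\st{up}$, Builder either pushes a letter of her choice
with flag $0$ and stays in $\st{up}$, or moves to $\st{ask}$.
\item In $\st{ask}$, Challenger either moves to $\st{down}$, or leaves the loop for
good and starts a \emph{test} of the stack word.
\item In $\st{down}$, symbols with flag $1$ are popped. The first flag $0$ is
changed to $1$, and the play returns to $\st{up}$. If $\bot$ is reached instead,
then the loop \emph{finishes}.
\end{itemize}
Assume that no test is started. If Builder always refills the stack to the same
word, then the flags act as a binary counter and the loop finishes. Conversely,
assume that the loop finishes and that the stack word has length at least $\ell$
at each visit to $\st{ask}$. Read the lowest $\ell$ flags as a number, with the
most significant bit at the bottom. This number is $0$ at the first visit, is
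$2^\ell-1$ at the last one, and grows by at most one from each visit to the next.
So there are at least $2^\ell$ visits.

\begin{lemma}
\label{lem_lower_buchi}
Already for B\"uchi conditions, $\Upi(s)\ge\exp_2(\Omega(s))$ and
$\Ipi(s)\ge2^{\Omega(s)}$.
\end{lemma}

\begin{proof}
Take the counting loop over the letters $[n]$, with Player~$0$ as Builder. In a
test, Challenger picks $x\in[n]$, and the stack is popped to check whether the
stack word lies in $Z_x$. A successful test and a finished loop lead to
$\st{goal}$, and a failed test leads to $\st{dead}$. The signature has size
$O(n)$. Player~$0$ can force $\st{goal}$, but she has to present a word from
$\bigcap_xZ_x$ at every visit to $\st{ask}$. If Challenger never starts a test,
this takes at least $2^{2^n-1}$ moves. Lemma~\ref{lem_reach} gives the first bound.

For the second bound, take a deterministic system that pushes $A_n$, replaces a
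top symbol $A_{j+1}$ by $A_jA_j$, and pops $A_0$. It returns to $\bot$ after more
than $2^n$ moves. Then one arena moves to $\st{goal}$, and a second one with the
same partition moves to $\st{dead}$. A referee has to wait for this move.
\end{proof}

\subsection{Arbitrary Conditions}

By Lemmas~\ref{lem_profile} and~\ref{lem_compact}, it suffices to construct a
labeled family that has a separating profile, but in which every separating
profile has a long contested history. Both of our families consist of one arena
$G$ with the label $0$ and exponentially many arenas $H_x$ with the label $1$. All
of them have two sinks $\st{yes}$ and $\st{no}$.

\begin{lemma}
\label{lem_lower_informed}
$I(s)\ge\exp_2(\Omega(s))$.
\end{lemma}

\begin{proof}
Encode the letters of $[2^n]$ by $n$ bits each. For $x\in[2^n]$, the encodings of
the words in $Z_x$ are recognized by a deterministic automaton with $O(n)$ states,
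which compares each letter with $x$ bit by bit. We use the same state set and the
same initial state for all $x$.

In every arena, Player~$0$ pushes bits for as long as she likes and then moves to
this initial state. All further states belong to Player~$1$. In $H_x$, the stack
is now popped according to the automaton for $x$. On $\bot$, the play moves to
$\st{yes}$ if the automaton accepts, and to $\st{no}$ otherwise. The arena $G$ has
the pop-transitions of all $H_x$, and it always moves to $\st{no}$ on $\bot$.

Player~$1$ has no choices in $H_x$. So a profile is separating if and only if
$\sigma_G$ pushes a finite word that all automata accept. Such words exist, and
they have length at least $2^{2^n}-1$.
\end{proof}

For uninformed referees, we show that the doubly exponential state space of the
elimination system can be exploited in full. The idea is to use the set of
eliminated arenas as a memory of exponential size.

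\begin{lemma}
\label{lem_lower_four}
$U(s)\ge\exp_4(s^{\Omega(1)})$.
\end{lemma}

\begin{proof}
We describe long words, then a game that tests them, and then arenas that
implement this game.

\medskip\noindent\emph{Blocks.}
We use Stockmeyer's nested counters~\cite{Sto74,CW07}. The letters are bits, each
marked with a level from $\{0,1,2,3\}$. A \emph{$0$-block} is a word of $n$ bits of
level $0$. An \emph{$(\ell+1)$-block} is a non-empty sequence of \emph{entries},
each consisting of an $\ell$-block, its \emph{address}, followed by a bit of level
$\ell+1$. We require that the level-$\ell$ bits of the first address are all $0$,
and that the last address is the only one whose level-$\ell$ bits are all $1$. The
$3$-blocks are recognized by a deterministic automaton with $O(n)$ states.

The \emph{value} of an $\ell$-block is the number given by its bits of level
$\ell$, least significant bit first. Every $0$-block is \emph{correct}. An
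$(\ell+1)$-block is correct if its addresses are correct and have the values
$0,1,2,\ldots$ in this order. A correct $\ell$-block has $\exp_\ell(n)$ bits of
level $\ell$. For an $\ell$-block $c$ whose level-$\ell$ bits are not all $1$, let
$c^+$ be obtained by changing these bits so that the value grows by one. A bit is
flipped if and only if all earlier bits of its level in $c$ are $1$. So a finite
automaton can produce $c^+$ while reading $c$.

\medskip\noindent\emph{The register game.}
Let $m=n+1$, so that an entry of a $1$-block consists of $m$ bits. In this game,
Builder and Challenger steer a finite automaton that reads a word $u$ from left to
right. Both players know $u$. There is a register that holds a subset of
$\{0,1\}^m$ and is initially empty. In front of an entry of a $1$-block, let $y$ be
this entry, with its last bit flipped if the current state says so. The automaton
may \emph{insert} $y$ into the register. It may also end the game by
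\emph{querying} $y$, in which case Builder wins if and only if $y$ is in the
register. Finally, it may end the game by declaring a winner.

Challenger first decides whether to check that $u$ is a $3$-block. If he does not,
then he picks $\ell\in\{0,1,2\}$ and an $\ell$-block $c$ in $u$. He loses if $c$
turns out to be the last address of the enclosing block. Otherwise, let $d$ be the
next address of that block. The equation $d=c^+$ is tested as follows.
\begin{itemize}
\item If $\ell=0$, then Challenger picks a position at which the bits of $c^+$ and
$d$ are compared.
\item If $\ell=1$, then all entries of $c^+$ are inserted. Challenger picks an
entry of $d$, which is queried.
\item If $\ell=2$, then Challenger picks an entry of $c^+$, with address $e$ and
bit $a$, and all entries of $e$ are inserted. Next, he picks an entry of $d$, with
address $e'$ and bit $b$. Builder either claims $a=b$, which is then checked, or
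picks an entry of $e'$, which is queried with its last bit flipped.
\end{itemize}
A block, entry or position is picked when the automaton stands in front of it. A
player who lets all opportunities for a required choice pass loses. The automaton
has polynomially many states in $n$.

If all $\ell$-blocks are correct, then Builder wins the test of level $\ell$ if and
only if $d=c^+$. For $\ell=2$, this holds because she can make the query succeed
exactly if $e\neq e'$. Consequently, she wins the register game if and only if $u$
is a correct $3$-block. Indeed, on an incorrect $3$-block, Challenger uses the
least $\ell$ for which some $(\ell+1)$-block is incorrect. On a word that is not a
$3$-block he uses his first option, so the behavior of the other tests on such
words is irrelevant.

\medskip\noindent\emph{The arenas.}
Let $X=\{0,1\}^m\cup\{*^m\}$. The arenas $G$ and $H_x$, for $x\in X$, consist of
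the counting loop with the register game as its test. Builder's states belong to
Player~$0$ in all arenas. Challenger's states belong to Player~$1$ in $G$ and to
Player~$0$ in every $H_x$. Hence, no strategy of a profile restricts Challenger.

The transitions of the arenas differ only at special states $z_Y$. Here, $Y$ is
one of the sets $X$, $\emptyset$, $E_{j,b}=\{x\in X\mid x_j=b\}$ and
$X\setminus E_{j,b}$, for $1\le j\le m$ and $b\in\{0,1\}$. In $G$, the state $z_Y$
leads to $\st{no}$. In $H_x$, it leads to $\st{yes}$ if $x\in Y$, and to $\st{no}$
otherwise. A finished loop and a declared win of Builder lead to $z_X$. A declared
win of Challenger leads to $z_\emptyset$. The register is not stored anywhere. Its
operations are replaced by choices that belong to Player~$1$ in all arenas:
\begin{itemize}
\item When $y$ is inserted, Player~$1$ may let the game continue, or he may
\emph{object}. After an objection, Challenger picks $j$, the bit $y_j$ is read
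from the stack, and the play moves to $z_Y$ for $Y=E_{j,y_j}$.
\item When $y$ is queried, Player~$1$ picks $j$, the bit $y_j$ is read, and the
play moves to $z_Y$ for $Y=X\setminus E_{j,y_j}$.
\end{itemize}
The signature has size polynomial in $n$. Given a profile, call a history an
\emph{$x$-history} if both $G$ and $H_x$ survive it. An $x$-history ending in $z_Y$
cannot be extended if $x\in Y$, and it can be extended forever if $x\notin Y$.

There is a separating profile. Let $\sigma_G$ always refill the stack to a fixed
correct $3$-block and play a winning strategy in the register game. Let
$\sigma_{H_x}$ object exactly when $x$ is inserted. If an $x$-history arrives at a
query for $y$, then $y$ has been inserted without objection. So $x\neq y$, and
$\sigma_{H_x}$ picks a $j$ with $x_j\neq y_j$. Thus, every path survived by $G$ and
$H_x$ leads to some $z_Y$ with $x\in Y$.

Now consider any separating profile. No $x$-history reaches a state $z_Y$ with
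$x\notin Y$. In particular, $\sigma_{H_x}$ never objects to a word $y\neq x$ after
an $x$-history, since Challenger could pick a $j$ with $x_j\neq y_j$. Follow
$\sigma_G$ through the counting loop without starting a test. All arenas survive
this path, so the loop finishes.

Suppose that at some visit to $\st{ask}$ on this path, the stack word is not a
correct $3$-block. Let Challenger start the test there and play his winning
strategy against $\sigma_G$, with no objections being made. The resulting path ends
in $z_\emptyset$, or at a query for a word $y$ that has not been inserted. Let
$x=*^m$ in the first case and $x=y$ in the second. As $x$ has not been inserted,
$\sigma_{H_x}$ does not object, and the path is an $x$-history. In the second case,
extend it according to the position $j$ that $\sigma_{H_x}$ picks. In both cases,
we reach a state $z_Y$ with $x\notin Y$, which is a contradiction.

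So the stack word has length at least $\exp_3(n)$ at every visit to $\st{ask}$.
Hence, the path through the loop is a contested history of length at least
$\exp_4(n)$.
\end{proof}

This completes the proof of Theorem~\ref{thm_main}.

\subsection{Referees Who Do Not See the Stack Symbols}

A referee is \emph{stack-blind} if his verdict depends only on the sequence of
states and stack heights. The stair-score rule is of this kind. By
Theorem~\ref{thm_main}, mean-payoff conditions have uninformed referees of doubly
exponential duration. For stack-blind referees, there is no such bound, even if
their verdicts need not be computable. The reason is that the stacks of two arenas
can now hold different private information, as in the team games of Peterson and
Reif~\cite{PR79}.

\begin{theorem}
\label{thm_blind}
There is no computable function $f$ such that every mean-payoff condition with
weights in $\{-2,\ldots,2\}$ over a pushdown signature of size $s$ has a
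stack-blind uninformed referee of duration $f(s)$.
\end{theorem}

\begin{proof}
Consider a deterministic machine with two integer counters, which are initially
zero. Its instructions increment a counter, decrement a counter, branch on whether
a counter is positive, or halt. From the machine, we compute a signature, weights,
and two arenas $G$ and $H$ with the following property. If the machine halts after
$t$ steps, then Player~$0$ wins $G$, Player~$1$ wins $H$, and every stack-blind
referee that is sound for both has duration greater than $t$. A computable $f$
would therefore decide the halting problem.

\medskip\noindent\emph{The arenas.}
By \emph{Spoiler} we mean Player~$1$ in $G$ and Player~$0$ in $H$. A \emph{vote}
takes three moves and records two bits $a$ and $b$ in the state. In $G$,
Player~$0$ pushes $a$ without recording it, Player~$1$ records $b$, and then $a$ is
popped and recorded. In $H$, a dummy symbol is pushed, Player~$1$ records $b$, and
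then Player~$0$ pops the dummy and records a bit $a$ of her choice. The states and
heights are the same in both arenas. In each of them, Spoiler's opponent chooses
first. We read the bit $1$ as the answer ``yes''.

A \emph{round} starts in the initial configuration and simulates the machine, with
the current instruction kept in the state. For an increment or a decrement,
Spoiler pushes a symbol $(e_1,e_2,z)\in\{-1,0,1\}^3$. Here, $e_c$ is the change of
counter $c$, and $z$ is a \emph{secret} of Spoiler's choice that is not recorded in
the state. The halting instruction leads to the \emph{end}, from which $G$ moves to
a sink of weight $1$ and $H$ moves to a sink of weight $-1$. Unless stated
otherwise, states have weight $0$.

At a branch on counter $c$, there is a vote $(a,b)$ on whether this counter is
positive. If $a\neq b$, then the stack is emptied and a new round starts. In this
process, each symbol contributes the weight $2(2a-1)e_c$, and a last step
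contributes $-(2a-1)$. For the counter value $k$, the round thus has the weight
$(2a-1)(2k-1)$. This is at least $1$ if $a$ is the right answer, and at most $-1$
otherwise. If $a=b$, then Spoiler either continues the simulation with this answer
or calls an \emph{audit}.

An audit starts with a vote $(a',b')$ on whether the sum of the secrets on the
stack is positive. Then the stack is emptied, and for each symbol the state shows
its component $e_c$ and two further numbers from $\{-1,0,1\}$. Let $e$, $y$ and
$y'$ be the three words shown in this way. In $G$, the word $y$ consists of the
secrets and Spoiler chooses $y'$. In $H$, the word $y'$ consists of the secrets and
Spoiler chooses $y$. Weights are assigned as before, with $a'$ and $y$ in place of
$a$ and $e$. Call $y$ and $y'$ \emph{close} if all partial sums of $y-y'$ lie in
$\{-1,0,1\}$ and the total sum is $0$. At the bottom of the stack, the first
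applicable one of the following rules is used. Their premises can be tracked in
the state.
\begin{enumerate}[(i)]
\item Both arenas move to the sink of weight $-1$ if $y=e$ and $a'\neq a$. They
also do so if $y$ does not contain both $1$ and $-1$, and $a'$ is the wrong answer
for $y$.
\item If $y$ and $y'$ are close and $a'\neq b'$, then a new round starts.
\item Otherwise, the play moves to the end.
\end{enumerate}

\medskip\noindent\emph{The winners.}
Let the machine halt after $t$ steps, and let Spoiler's opponent always vote
truthfully. Then the simulation is faithful, so the rounds have bounded length. In
$G$, rule~(i) never applies and every completed round has weight at least $1$. So
Player~$0$ wins $G$. In $H$, the only reachable sink has weight $-1$. Every
completed round has weight at most $-1$, since Player~$0$ has contradicted a true
answer. In the case of rule~(ii), this uses that close words have the same sum. So
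Player~$1$ wins $H$.

\medskip\noindent\emph{The duration.}
Let $\sigma$ be any strategy of Player~$0$ in $G$, and let $\tau$ be any strategy of
Player~$1$ in $H$. A history of $G$ consistent with $\sigma$ and a history of $H$
consistent with $\tau$ are \emph{twins} if they have the same states and heights.
We show that there are twins of length $t$. A stack-blind referee gives twins the
same verdict. So if his duration is at most $t$, then $\sigma$ and $\tau$ are not
both winning, and he is not sound for both arenas.

Suppose that all twins are shorter than $t$. Take the longest twins that end at
the start of a round. No twins extending them complete this round. Neither do they
reach rule~(i), after which they could be extended forever. We extend the twins by
choosing Spoiler's moves. In each vote, he copies the bit chosen by the strategy
in the other arena, which preserves being twins.

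We claim that if he calls no audit, then all votes are unanimous and true,
whatever secrets he chooses in the two arenas. Assume that this holds up to some
branch, and let $y$ and $y'$ be the secrets chosen so far in $G$ and in $H$. The
history in $G$ depends only on $y$, and the history in $H$ only on $y'$. So the
strategies answer with bits $a(y)$ and $b(y')$. A disagreement would complete the
round. Hence, $a(y)=b(y')$ for all $y$ and $y'$, and all these answers equal one
bit $a$.

Now let Spoiler call an audit, with answers $a'(y)$ and $b'(y')$. By showing $y'$
in $G$ and $y$ in $H$, he keeps the histories twins down to the bottom of the
stack. So neither (i) nor (ii) applies, for any $y$ and $y'$. By (ii), and since
every word is close to itself, $a'$ takes the same value on close words. Replacing
one $1$ and one $-1$ by zeros gives a close word with the same sum. Repeating this
leads to a word that does not contain both, and on this word $a'$ is right by (i).
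Thus, $a'(y)$ is the right answer for every $y$. Applying (i) to $y=e$ gives
$a=a'(e)$, so $a$ is true as well. This proves the claim.

Hence, the twins without an audit simulate all $t$ steps of the machine. They have
length at least $t$, which is a contradiction.
\end{proof}

\section{Conclusion}

Pushdown games can be stopped after an elementary number of rounds, whatever their
winning condition is. The height of the tower depends on whether the condition is
prefix-independent and on whether the referee knows the owners of the states, and
we have determined it in all four cases. For other effective storage types,
uninformed referees of computable duration exist exactly if reachability games are
decidable.

Theorem~\ref{thm_storage} gives no explicit bound for higher-order stacks, and the
four tower heights at each order remain to be found. Also, our informed referee
for parity games relies on the solutions of all games of the given size, while
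stair-scores are updated locally. We do not know whether singly exponential
duration can be achieved by an informed referee who works in polynomial space.

\end{document}
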